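\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,times}

\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RP}{\ensuremath{\mathsf{RP}}}
\newcommand{\PS}{\ensuremath{\mathsf{PS}}}
\newcommand{\CW}{\ensuremath{\mathsf{CW}}}
\newcommand{\Coin}{\mathsf{Coin}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\up}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Perfectly Maximin Secure Protocols Arbitrarily Close to\\
Any Random Assignment Mechanism}
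\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ mutually distrustful players who must assign $n$ items among themselves at random. A protocol is maximin secure if no deviation by the others can worsen the item distribution of an honest player. Chan, Wen, Xie and Xue proved that no such protocol realizes the probabilistic serial (PS) mechanism, and they constructed a different mechanism that can be secured against fail-stop adversaries.

We show that, in their model with ideal commitments, \emph{every} mechanism can be secured after an arbitrarily small change. For each $\epsilon>0$, our protocol stops within $O(n^8/\epsilon^2)$ rounds, its honest output is within total variation distance $\epsilon$ of the mechanism, and it is maximin secure, with no error, against $n-1$ Byzantine players. For mechanisms with rational probabilities, it preserves truthfulness, equal treatment and envy-freeness exactly. If such a mechanism also has full support, then it can be realized with no change at all. For PS and each fixed $n\ge4$, the rate $1/\epsilon^2$ is optimal when commitments are the only primitive and the adversary is computationally unbounded.

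We also answer the three open questions of Chan et al. In particular, random priority has a one-round maximin secure protocol against fail-stop adversaries. Against Byzantine adversaries and for $n\ge4$, no bounded-round maximin secure protocol realizes it, or any other stable and truthful mechanism with equal treatment.

\medskip\noindent\textbf{keywords:} Random assignment, Maximin security, Dishonest majority, Round complexity
\end{abstract}

\section{Introduction}

In the \emph{ordinal assignment problem}, each of $n$ players ranks $n$ items, and a \emph{mechanism} turns the rankings into a random matching of players to items. The two standard mechanisms are \emph{random priority} (\RP)~\cite{AS98}, in which the players choose items in a uniformly random order, and \emph{probabilistic serial} (\PS)~\cite{BM01}, in which they simultaneously eat probability shares of their best remaining items. Mechanisms are usually compared by the following criteria.
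\begin{compactitem}
\item \emph{Efficiency.} A mechanism is \emph{stable} if its outcome never admits a Pareto-improving exchange of items. It is \emph{ordinally efficient} if there is not even an improving exchange of probability shares. Both \RP{} and \PS{} are stable, and \PS{} is ordinally efficient.
\item \emph{Fairness.} Players with the same preferences should have the same chances. Both mechanisms satisfy this.
\item \emph{Truthfulness.} Misreporting should never help. This holds for \RP{} but not for \PS.
\end{compactitem}

\medskip\noindent\textbf{Assignment without a Trusted Authority.}
Somebody has to draw the random matching. If the players do so themselves and half of them may be corrupted, then even a single coin can be biased~\cite{Cle86}. \emph{Maximin security}~\cite{CGL+18} asks only that the bias never work against an honest player. Chan, Wen, Xie and Xue~\cite{CWXX23} brought this notion to the assignment problem, where it says that, for every $\ell$, the adversary cannot lower an honest player's chance of receiving one of its $\ell$ best items. The adversary may be \emph{fail-stop} (it can only silence players) or \emph{Byzantine} (it is unrestricted).

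\medskip\noindent\textbf{What Was Known.}
The main theorem of~\cite{CWXX23} is that, for $n\ge4$, maximin security is incompatible with the combination of ordinal efficiency and strong equal treatment. This excludes \PS. The same paper gives a stable and fair mechanism that can be secured against fail-stop adversaries, but it is not truthful. Three questions were left open.
\begin{compactenum}[(Q1)]
\item Can \RP{} be realized with maximin security?
\item Is maximin security compatible with strong equal treatment together with \emph{uniform dominance}, the guarantee of doing at least as well as with a uniformly random item?
\item Is it compatible with strong equal treatment together with truthfulness?
\end{compactenum}
Behind these lies a broader question: how much of mechanism design for this problem survives the removal of the trusted authority? We show that all of it does, up to an arbitrarily small change in the honest outcome and with no relaxation of security.

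\subsection{Technical Challenges}

\noindent\textbf{Small Bias Is Still Bias.}
The majority protocol~\cite{ABCGM85,Cle86} flips a coin in $r$ rounds with bias $O(n/\sqrt r)$. Running a mechanism on such coins lets the adversary harm an honest player by an inverse polynomial amount, whereas we want no harm at all. The natural remedy is to make a cheater compensate the others. However, there is no money, and the cheater's item may be useless to the victim.

We therefore end the protocol with a slight shuffle of the items. For any two players $i$ and $j$, there is then a small chance that $j$ holds an item that $i$ wants while $i$ does not hold one. So a cheater's place in the shuffle has positive value for \emph{every} other player, and confiscating it can pay for a small bias.

\medskip\noindent\textbf{The Last Coins.}
The shuffle needs randomness too, and there is no later shuffle to pay for its bias. We build it from two-player duels for which forfeiting is a sufficient penalty.

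\medskip\noindent\textbf{The Deadline.}
A process that decides between two distant outcomes through coins of small influence remains undecided, with positive probability, at any fixed deadline. Forcing a decision at that point would give one coin a large influence and destroy perfect security. Our protocol never forces a decision. It keeps a candidate assignment and a counter that measures how settled the candidate is, and a smaller final counter leads to a stronger shuffle.

\subsection{Our Contributions}

We work in the model of~\cite{CWXX23}, which is recalled in Section~\ref{sec:prelim}. All protocols have a bounded number of rounds. A mechanism is \emph{rational} if all its probabilities are rational numbers, as is necessary for sampling it exactly from a finite uniform seed. Let $U$ be the $n\times n$ matrix with all entries $1/n$.

\begin{theorem}[Securing Any Mechanism]\label{th:main}
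Assume an ideal commitment scheme. For all $n\ge2$ and $0<\epsilon<1$, there is a rational number $\eta\in(0,\epsilon/n]$ such that every rational mechanism has a protocol with the following properties.
\begin{compactenum}
\item It always terminates within $O(n^8/\epsilon^2)$ rounds, and it is perfectly maximin secure against a Byzantine adversary controlling up to $n-1$ players.
\item On every profile, its honest output is within total variation distance $\epsilon$ of the output of the mechanism.
\item If the mechanism induces the bistochastic matrix $P$, then the honest output induces exactly $(1-\eta)P+\eta U$.
\end{compactenum}
The protocol uses only a sampler for the mechanism. Its running time is polynomial in $n$, $1/\epsilon$ and the running time of the sampler.
\end{theorem}

Since $\eta$ does not depend on the profile, truthfulness, strong equal treatment, envy-freeness and uniform dominance are all inherited exactly. Two cases are of particular interest.
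\begin{compactitem}
\item From \RP{} we obtain a Byzantine maximin secure protocol that is truthful, achieves strong equal treatment and uniform dominance, and whose honest output is stable with probability at least $1-\epsilon$. This answers (Q2) and (Q3) positively, even for Byzantine adversaries.
\item From \PS{} we obtain a Byzantine maximin secure protocol that is envy-free, achieves strong equal treatment and uniform dominance, and is within $\epsilon$ of ordinal efficiency. Thus the impossibility result of~\cite{CWXX23} does not survive any relaxation of efficiency in total variation distance.
\end{compactitem}

In fact, every rational mechanism that cannot be secured must give probability zero to some assignment.

\begin{theorem}[Exact Realization]\label{th:exact}
Assume an ideal commitment scheme. Each of the following is realized exactly by a protocol that is perfectly maximin secure against $n-1$ Byzantine players:
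\begin{compactenum}
\item any rational mechanism that always gives every assignment positive probability;
\item on any profile, any rational bistochastic matrix with all entries at least $\epsilon/n$, where $0<\epsilon<1$, in $O(n^8/\epsilon^2)$ rounds.
\end{compactenum}
\end{theorem}

Theorem~\ref{th:main} has two costs: the number of rounds grows like $1/\epsilon^2$, and the output is occasionally unstable. Both are necessary.

\begin{theorem}[Optimality]\label{th:lower}
Let $n\ge4$ and $0<\epsilon\le1/20$. Consider an $r$-round protocol, with ideal commitments as its only primitive, that is maximin secure against computationally unbounded fail-stop adversaries. Suppose that, on every profile, each player's honest item distribution is within total variation distance $\epsilon$ of its distribution under \PS. Then $r\ge(1920\,\epsilon)^{-2}$, and the mechanism realized by the protocol is not stable.
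\end{theorem}

Finally, the answer to (Q1) depends on the adversary.

\begin{theorem}[Random Priority]\label{th:rp}\leavevmode
\begin{compactenum}
\item For every $n$, \RP{} is realized by a one-round protocol, using no cryptography, that is perfectly maximin secure against a fail-stop adversary controlling up to $n-1$ players.
\item For $n\ge4$, no mechanism that is stable, is truthful and achieves weak equal treatment is realized by a protocol that is maximin secure against $n-1$ Byzantine players. In particular, this excludes \RP.
\end{compactenum}
\end{theorem}

\noindent\textbf{Paper Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:blocks} contain the model and the subroutines. Section~\ref{sec:main} proves Theorems~\ref{th:main} and~\ref{th:exact}. Section~\ref{sec:imp} proves the negative results, Section~\ref{sec:rp} gives the fail-stop protocol for \RP, and Section~\ref{sec:conc} lists open problems.

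\subsection{Other Related Work}

Chung et al.~\cite{CGL+18} introduced maximin security for coin tossing and separated fail-stop from Byzantine adversaries in that setting. Later work determined corruption thresholds for coin tossing~\cite{WAS22}, and studied leader election~\cite{CCWS21} and the incentives of coalitions when there are many outcomes~\cite{TSW24,ZW25}. Chan, Kuang and Xue~\cite{CKX24} obtain \emph{approximate} maximin security for Shapley values by diluting a limited number of detected violations among many samples.

Several of our ingredients have precedents. Limiting the effect of each abort by using many weak coins is the idea of the majority protocol~\cite{ABCGM85,Cle86}. Compensating for aborts with monetary deposits is studied in~\cite{ADMM14,BK14}. Our shuffle is a sequence of lazy transpositions in the sense of Angel and Holroyd~\cite{AH18}, each implemented by a Blum duel~\cite{Blu83}. The round lower bound adapts the martingale method of Cleve and Impagliazzo~\cite{CI93}. Lemma~\ref{lem:cov} combines Cleve's argument, in the form used for correlated outputs by Agrawal and Prabhakaran~\cite{AP13}, with the idea from~\cite{CGL+18} of fixing the randomness of a third party. The fail-stop protocol uses permutation-fair dice~\cite{FGHP23}.

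\section{Preliminaries}\label{sec:prelim}

The players are $\N=[n]$, the items are $\M=\{m_1,\dots,m_n\}$, and a \emph{profile} $\sigma$ lists a strict order $\succ_i$ on $\M$ for each player. A \emph{top set} of player $i$ consists of its $\ell$ best items, for some $1\le\ell<n$. Let $\A$ be the set of assignments. We view $A\in\A$ both as a bijection $i\mapsto A(i)$ and as a permutation matrix. For a matrix $P$ and $T\subseteq\M$, write $P(i,T):=\sum_{m\in T}P(i,m)$.

\medskip\noindent\textbf{Mechanism.}
A mechanism maps each profile $\sigma$ to a distribution on $\A$. The mean of this distribution is the \emph{induced} bistochastic matrix $P^\sigma$. For a rational mechanism and a fixed profile, a \emph{sampler} is a map $\Samp:\Z_q\to\A$ that turns a uniform seed into this distribution.

\medskip\noindent\textbf{Communication Model.}
The profile is public. The players have independent private random tapes, each uniform on a finite set, and they broadcast messages in synchronous rounds. The output is an assignment determined by the transcript. There is no trusted setup. The only primitive is an \emph{ideal commitment}: a player can fix a value of its choice while revealing nothing about it, and can later open that value and no other. A protocol \emph{realizes} a mechanism (or a matrix) if its output has that distribution (or mean) when everybody is honest.

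\medskip\noindent\textbf{Adversarial Model.}
The adversary controls up to $n-1$ players and sees their tapes. It is computationally unbounded and \emph{rushing}: in each round it acts after seeing the honest messages. A fail-stop adversary can only make corrupted players permanently silent. A Byzantine adversary chooses their actions freely.

\subsection{Properties of Mechanisms}

An assignment is \emph{stable} if no other assignment is at least as good for every player, and a mechanism is stable if it outputs only stable assignments. The remaining properties depend only on the induced matrices. Below, $T$ ranges over the top sets of $i$ under $\sigma$.
\begin{compactitem}
\item \emph{Truthfulness:} $P^\sigma(i,T)\ge P^{\sigma'}(i,T)$ whenever $\sigma'$ differs from $\sigma$ only in the order of $i$.
\item \emph{Weak equal treatment:} players with the same order have the same row.
\item \emph{Strong equal treatment:} players whose orders agree in the first $\ell$ positions receive each of those $\ell$ items with equal probability.
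\item \emph{Envy-freeness:} $P^\sigma(i,T)\ge P^\sigma(j,T)$ for every $j$.
\item \emph{Uniform dominance:} $P^\sigma(i,T)\ge|T|/n$.
\end{compactitem}
Each of these five properties is preserved by $P\mapsto(1-\eta)P+\eta U$ for a fixed $\eta\in[0,1]$.

\subsection{Security of Protocols}

\begin{definition}[Maximin Security~\cite{CWXX23}]
A protocol is \emph{(perfectly) maximin secure} against a class of adversaries if the following holds for every profile, every adversary in the class, every honest player $i$ and every top set $T$ of $i$. The probability that $i$ receives an item of $T$ is at least what it is when all players are honest.
\end{definition}

If a maximin secure protocol realizes a uniformly dominant mechanism, then an honest player keeps that guarantee under attack. This is uniform dominance of the protocol as defined in~\cite{CWXX23}.

\section{Building Blocks}\label{sec:blocks}

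\noindent\textbf{Lottery.}
The tournament tree protocol selects one of $k$ candidates in $O(\log k)$ rounds. Each honest candidate wins with probability at least $1/k$ against any Byzantine adversary~\cite[Lemma~3.2]{CWXX23}.

\medskip\noindent\textbf{Public Coin.}
We keep a public list of \emph{caught} players, which is initially empty. In a call $\Coin(\Omega)$, the finite set $\Omega$ is identified with $\Z_{|\Omega|}$. Every uncaught player commits to a uniform element and opens it in the next round. A player who fails to commit, or to open a valid element, becomes caught. The \emph{returned value} is the sum of the valid opened elements. For the analysis, the \emph{intended value} is the sum of the valid committed elements. An honest player is never caught, and its element is independent of all the others. This gives the following.

\begin{fact}\label{fact:coin}
If some player is honest, then the intended value is uniform, conditioned on the execution before the call. The returned value equals the intended value unless a new player is caught in the call.
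\end{fact}

\subsection{Shuffling by Duels}

There are $n$ \emph{seats}, numbered by $[n]$. Fix an integer $H\ge6$ and put $a:=1/(nH)$. For an ordering $(o_1,\dots,o_n)$ of the seats, the corresponding \emph{sweep} is the list of all pairs $\{o_k,o_l\}$ with $k<l$, in lexicographic order of $(k,l)$. A \emph{plan} $W$ is a concatenation of sweeps.

A plan defines a random permutation $\pi_W$. Put a token on each seat and go through the list, swapping the tokens of each pair independently with probability $a$. Then $\pi_W(k)$ is the final seat of the token that started on seat $k$. Let $M_W(k,l):=\Pr[\pi_W(k)=l]$. The matrix of a plan is the product of the matrices of its sweeps.

\medskip\noindent\emph{Executing a Plan.}
Every seat has an owner, and a player may own several seats or none. The pairs of $W$ are processed in order. If the two seats have the same owner, nothing happens. Otherwise, the two owners commit to uniform elements of $\Z_{nH}$ and then open them.
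\begin{compactitem}
\item If both open valid elements, they exchange the two seats exactly when the sum is $0$.
\item If only one does, that player becomes the owner of both seats.
\item If neither does, nothing happens.
\end{compactitem}
When everybody is honest, ownership moves according to $\pi_W$.

\begin{lemma}[Security of a Plan]\label{lem:duel}
Suppose an honest player $i$ owns the set $O$ of seats when the execution of $W$ starts. For any Byzantine adversary and any earlier history, the execution can be coupled with $\pi_W$ so that $i$ finally owns every seat in $\pi_W(O)$.
\end{lemma}

\begin{proof}
We attach a bit to each pair $e$ in the list. If $i$ owns exactly one seat of $e$ and its opponent commits to a valid element, the bit indicates whether the two committed elements sum to $0$. Otherwise, it is a fresh auxiliary bit with mean $a$. In both cases the bit has mean $a$ given the past. So the bits are independent, and we use them to define $\pi_W$.

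Let $\tau$ be the transposition of $e$ if the bit is $1$, and the identity otherwise. Let $O_1$ and $O_2$ be the sets of seats that $i$ owns before and after $e$ is processed. If $|O_1\cap e|\ne1$, then $O_2=O_1=\tau(O_1)$. If $|O_1\cap e|=1$, then $O_2=\tau(O_1)$ when the opponent opens a valid element, and $O_2=O_1\cup e$ when it does not. Hence $O_2\supseteq\tau(O_1)$ in every case, and induction along the list finishes the proof.
\end{proof}

\begin{lemma}[Properties of Sweeps]\label{lem:sweep}\leavevmode
\begin{compactenum}
\item The mean matrix of a sweep with a uniformly random ordering is $\rho I+(1-\rho)U$, where $\rho$ is rational and $\frac1{2H}\le1-\rho\le\frac1H$.
\item Replacing one sweep of $W$ by another changes $(M_WA)(i,T)$ by at most $1/H$, for all $A$, $i$ and $T$.
\item If $W$ consists of $t$ sweeps, $i\ne j$ are seats, and $\emptyset\ne G\subsetneq[n]$, then
\[
\Pr[\pi_W(i)\notin G,\ \pi_W(j)\in G]\ \ge\ \frac1{2n}\min\Big\{\frac tH,\frac1{12}\Big\}.
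\]
\end{compactenum}
\end{lemma}

\begin{proof}
(1) The mean matrix is rational, bistochastic and invariant under relabeling the seats, so it has the stated form. Each seat lies in $n-1$ pairs, so the diagonal entries of any sweep matrix are at least $1-(n-1)a$. This gives $1-\rho\le na=1/H$. A token moves from $k$ to $l$ if $\{k,l\}$ swaps and no other pair meeting $\{k,l\}$ does. Hence $(1-\rho)/n\ge a(1-2na)\ge a/2$.

(2) By the bound on the diagonal, corresponding rows of two sweep matrices are within total variation distance $1/H$. Multiplying by stochastic matrices on either side preserves this bound.

(3) Let $s:=\min\{t,\lfloor H/6\rfloor\}\ge\min\{t,H/12\}$. Condition on the seats $k$ and $l$ occupied by the tokens of $i$ and $j$ before the last $s$ sweeps. In these sweeps, any three seats meet at most $3ns$ listed pairs, and $3nsa\le1/2$.

If $k\notin G$ and $l\in G$, then neither token moves with probability at least $1/2$, which suffices. Otherwise, a single swap on a suitable pair $e$ produces the desired event:
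\begin{compactitem}
\item if $k\in G$ and $l\notin G$, take $e=\{k,l\}$;
\item if $k,l\in G$, take $e=\{k,k'\}$ for some $k'\notin G$;
\item if $k,l\notin G$, take $e=\{l,l'\}$ for some $l'\in G$.
\end{compactitem}
For each of the $s$ occurrences of $e$, consider the event that it is the only swap in these sweeps that meets $e\cup\{k,l\}$. These events are disjoint, and each has probability at least $a/2$. Their total probability is at least $sa/2=s/(2nH)$.
\end{proof}

\section{Achieving Perfect Maximin Security Near Any Mechanism}\label{sec:main}

Fix a profile and a sampler $\Samp:\Z_q\to\A$ with induced matrix $P$.

\subsection{Compensated Walk (\CW) Protocol}

\noindent\textbf{Protocol Intuition.}
The counter $x$ performs a random walk on the positive integers. Whenever it tries to step below $1$, the candidate assignment is redrawn. The walk freezes when it reaches a barrier $b$, so one step should have influence about $1/b$. The barrier is lowered over time, which makes later steps more influential. But a walk that takes a step under barrier $b$ ends at some $x^*\le b$, and the strength of the final shuffle is about $C/(x^*+C)$. Thus the available compensation grows together with the possible harm.

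\medskip\noindent\textbf{Parameters.}
Let $C:=768n^3$, let $H$ be the least power of two with $H\ge3nC/\epsilon$, and let $\rho$ be as in Lemma~\ref{lem:sweep}. Write $\up{x}:=\max\{x,C\}$. For $x\in[H]$, define
\[
t(x):=\min\Big\{t\ge1:\rho^t\le\frac{x}{x+C}\Big\},\qquad\lambda(x):=\rho^{t(x)},
\]
and put $\lambda(0):=0$. Then $\lambda$ is nondecreasing. Since $1-\rho\le1/H$, the minimality of $t(x)$ gives
\begin{equation}\label{eq:lam}
\frac{x}{x+C}-\frac1H\le\lambda(x)\le\frac{x}{x+C}.
\end{equation}
It follows that
\begin{align}
0\le\lambda(x+1)-\lambda(x)&\le\frac1{x+C}+\frac1H\le\frac2{\up{x}} &&(0\le x<H),\label{eq:lip}\\
\frac{t(x)}H\ge t(x)(1-\rho)&\ge1-\lambda(x)\ge\frac{C}{2\up{x}} &&(1\le x\le H).\label{eq:t}
\end{align}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Compensated Walk Protocol}
\begin{enumerate}
\item \emph{Initialization.} Set $x\gets1$ and $A\gets\Samp(\Coin(\Z_q))$.
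\item \emph{Walk.} For $b=H,H/2,\dots,2$, run \emph{stage} $b$, which consists of $4b^2$ \emph{steps}. If $x\ge b$, a step does nothing. Otherwise, it draws $(\xi,s)\gets\Coin(\{-1,1\}\times\Z_q)$; if $x+\xi\ge1$ it sets $x\gets x+\xi$, and if not it sets $A\gets\Samp(s)$.

Let $(x^*,A^*)$ be the final value of $(x,A)$.
\item \emph{Plan.} Draw $t(x^*)$ orderings of the seats, each by a separate call to $\Coin$. Let $W$ be the concatenation of their sweeps.
\item \emph{Compensation.} Give seat $k$ to player $k$, for every $k$. If some but not all players are caught, run the lottery among the uncaught players. The winner takes over the seat of the caught player with the smallest index, and also keeps its own.
\item \emph{Shuffle.} Execute $W$.
\item \emph{Output.} Seat $k$ carries the item $A^*(k)$. Each player who owns a seat receives its best item among those on its seats. The other items go to the seatless players by a fixed rule.
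\end{enumerate}
\end{minipage}}
\end{center}

\noindent\textbf{Complexity.}
The walk has fewer than $6H^2$ steps. As $1-\rho\ge1/(2H)$, we have $t(x)\le2H\ln(C+1)+1$, so the plan has $O(n^2H\log n)=O(H^2)$ pairs. Every execution therefore takes $O(H^2)=O(n^8/\epsilon^2)$ rounds. All sweep matrices have the same trace $1+(n-1)\rho$, so $\rho$ and $t(\cdot)$ can be computed exactly in polynomial time.

\begin{lemma}[Honest Execution]\label{lem:honest}
When all players are honest, each player $i$ receives $A^*(\pi(i))$, where $A^*$ has the distribution of the mechanism and $\pi$ is an independent random permutation. The distribution of $\pi$ is rational and depends only on $n$ and $\epsilon$. Its mean matrix is $(1-\eta)I+\eta U$ with $0<\eta\le\epsilon/n$, and $\Pr[\pi\ne\mathrm{id}]\le\epsilon$.
\end{lemma}

\begin{proof}
Nobody is caught, so the output has the stated form with $\pi=\pi_W$. This permutation is determined by the signs $\xi$, the orderings and the duels. Conditioned on all of these, $A^*$ is the value of $\Samp$ on a uniform seed. By Lemma~\ref{lem:sweep}(1), the mean matrix of $\pi$ given $x^*$ is $\lambda(x^*)I+(1-\lambda(x^*))U$. So $\eta=1-\E[\lambda(x^*)]>0$.

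The expected time for the walk to reach $b$ from $x<b$ is $b(b-1)-x(x-1)\le b^2$, as one checks from the one-step recurrence. By Markov's inequality, stage $b$ ends with $x<b$ with conditional probability at most $1/4$. If it ends with $x\ge b$, the counter never moves again. Hence, if exactly $k$ stages end below their barriers, then $x^*\ge H/2^k$, and this event has probability at most $4^{-k}$. Therefore $\E[1/x^*]\le\sum_{k\ge0}2^{-k}/H=2/H$. By~\eqref{eq:lam},
\[
\eta\le\E[C/x^*]+1/H\le3C/H\le\epsilon/n .
\]
Finally, $\Pr[\pi\ne\mathrm{id}]\le\sum_i\Pr[\pi(i)\ne i]\le n\eta$.
\end{proof}

\subsection{Maximin Security Analysis}

Fix an honest player $i$ and one of its top sets $T$.

\medskip\noindent\textbf{Value of a State.}
Given the values returned by the calls to $\Coin$ so far, let $\Phi$ be the expectation of $(M_WA^*)(i,T)$ when all later calls return independent uniform values. Its initial value $\Phi_0$ is the probability that $i$ receives an item of $T$ in the honest execution. After the last call, it equals $\Phi_{\mathrm{end}}:=(M_WA^*)(i,T)$.

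Number the steps of the walk $1,\dots,L$. For $1\le m\le L+1$, start the walk at $x\in[H]$ and run steps $m,\dots,L$ with uniform coins. Define
\[
w_m(x):=\E[\lambda(x^*)],\qquad v_m(x):=\E[\lambda(x^*)\cdot\one\{\text{the candidate is never redrawn}\}].
\]
Also put $v_m(0):=0$ and $w_m(0):=w_m(1)$. Given $(x^*,A^*)$, the mean of $M_WA^*$ is $U+\lambda(x^*)(A^*-U)$. A redrawn candidate has mean $P$, independently of the signs. So in state $(x,A)$ just before step $m$,
\begin{equation}\label{eq:phi}
\Phi=U(i,T)+w_m(x)\cdot(P-U)(i,T)+v_m(x)\cdot(A-P)(i,T).
\end{equation}

\begin{lemma}[Small Increments]\label{lem:inc}
Let $\varphi$ be either $v$ or $w$, and let $d_m(x):=\varphi_m(x+1)-\varphi_m(x)$ for $0\le x<H$. Then $0\le d_1\le4/H$. Moreover, if step $m$ belongs to stage $b$, then $0\le d_{m+1}\le8/\up{b}$.
\end{lemma}

\begin{proof}
Let step $m$ belong to stage $b$. For $x\ge b$ we have $\varphi_m(x)=\varphi_{m+1}(x)=\lambda(x)$. For $1\le x<b$, the conventions at $0$ give
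\[
\varphi_m(x)=\tfrac12\big(\varphi_{m+1}(x-1)+\varphi_{m+1}(x+1)\big).
\]
Let $Q_b$ be the transition matrix of the simple random walk on $\{0,\dots,b-1\}$ that stays in place when it tries to leave this set. Taking differences shows that $d_m=Q_bd_{m+1}$ on $\{0,\dots,b-1\}$, except that $d_m(0)=0$ when $\varphi=w$. On the other coordinates, $d_m=d_{m+1}$.

By~\eqref{eq:lip}, $0\le d_{L+1}\le2/C$. Backward induction now gives
\begin{equation}\label{eq:d}
0\le d_m\le Q_bd_{m+1}\ \text{ on }\{0,\dots,b-1\},\qquad\max d_m\le\max d_{m+1}\le2/C.
\end{equation}
Also $\sum_xd_m(x)\le1$, because the sum telescopes.

We claim that every entry of $Q_b^{4b^2}$ is at most $4/b$. The walk $Q_b$ is the image of the simple random walk on $\Z$ under the identifications $y\sim y+2b$ and $y\sim-1-y$. So an entry is the probability that a $\mathrm{Binomial}(4b^2,\frac12)$ variable lies in a union of at most two residue classes modulo $b$. This distribution is unimodal, and its point masses are at most $1/\sqrt{4b^2}=1/(2b)$. In one residue class, set aside the nearest point on each side of the mode. The mass of each remaining point is at most the average over the $b$ consecutive points that start there and run towards the mode, and these blocks are disjoint. The class thus has mass at most $2\cdot\frac1{2b}+\frac1b=\frac2b$, which proves the claim.

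Now let $m'$ be the first step of stage $b$. For $x<b$, iterating~\eqref{eq:d} through the stage and applying the claim gives $d_{m'}(x)\le4/b$. For $x\ge b$, we have $d_{m'}(x)\le2/b$ by~\eqref{eq:lip}. So $\max d_{m'}\le4/b$, and the case $b=H$ is the first assertion.

If step $m$ is in stage $b\ge4$, then $m+1$ is no later than the first step of stage $b/2$. Hence $\max d_{m+1}\le8/b$ by~\eqref{eq:d}. This bound is trivial for $b=2$. Combining it with $\max d_{m+1}\le2/C$ gives the second assertion.
\end{proof}

\begin{lemma}[Influence of a Coin]\label{lem:inf}
Consider any execution, honest or not, with final counter $x^*$, and any call to $\Coin$ made in it. The values of $\Phi$ that would result from the different possible outcomes of that call differ by at most $32/\up{x^*}$.
\end{lemma}

\begin{proof}
For the first call, the difference is at most $v_1(1)\le4/H$, by~\eqref{eq:phi} and Lemma~\ref{lem:inc}. For a call that draws an ordering, it is at most $1/H$, by Lemma~\ref{lem:sweep}(2). Both bounds suffice because $\up{x^*}\le H$.

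Next, consider a call made at step $m$ of stage $b$, in state $(x,A)$. Put $D:=8/\up{b}$. We apply~\eqref{eq:phi} at time $m+1$, noting that the factors multiplying $w$ and $v$ lie in $[-1,1]$.
\begin{compactitem}
\item If $x>1$, the next state is $(x\pm1,A)$. The $w$-term and the $v$-term each vary by at most $2D$.
\item If $x=1$, the next state is $(2,A)$ or some $(1,A')$. The $w$-term varies by at most $D$. The $v$-term varies by at most $v_{m+1}(2)+v_{m+1}(1)\le3D$.
\end{compactitem}
So the difference is at most $4D=32/\up{b}$. Since the call was made, $x<b$ at that time. Later barriers are at most $b$, and so $x^*\le b$.
\end{proof}

\begin{lemma}[Maximin Security]\label{lem:secure}
Under any Byzantine adversary, player $i$ receives an item of $T$ with probability at least $\Phi_0$.
\end{lemma}

\begin{proof}
Let $F$ be the event that some player is caught in a call to $\Coin$.

\smallskip\noindent\emph{Harm.}
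Let $\Phi_c$ be the value after the $c$-th call, and let $\widetilde\Phi_c$ be what it would have been had that call returned its intended value. The number of calls is bounded, and for indices beyond the last call we set both quantities to $\Phi_{\mathrm{end}}$. By Fact~\ref{fact:coin}, $\E[\widetilde\Phi_c]=\E[\Phi_{c-1}]$. Moreover, $\Phi_c=\widetilde\Phi_c$ unless a new player is caught in call $c$, which happens fewer than $n$ times. Lemma~\ref{lem:inf} holds in every execution, so
\begin{equation}\label{eq:harm}
\E[\Phi_{\mathrm{end}}]-\Phi_0=\E\Big[\sum_c(\Phi_c-\widetilde\Phi_c)\Big]\ge-\E\Big[\frac{32n}{\up{x^*}}\cdot\one_F\Big].
\end{equation}

\noindent\emph{Compensation.}
Condition on the execution up to the end of line~3 of Algorithm~1. Let $G:=\{k:A^*(k)\in T\}$, which is a nonempty proper set of seats. As $T$ is a top set, $i$ receives an item of $T$ whenever it finally owns a seat of $G$. Since $i$ is not caught, it starts the shuffle with seat $i$. By Lemma~\ref{lem:duel}, whatever happens in the lottery, it succeeds with probability at least $\Pr[\pi_W(i)\in G]=\Phi_{\mathrm{end}}$.

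If $F$ occurs, then with probability at least $1/n$ player $i$ wins a second seat $j$. In that case, Lemma~\ref{lem:duel} shows that it succeeds with probability at least
\[
\Phi_{\mathrm{end}}+\Pr[\pi_W(i)\notin G,\ \pi_W(j)\in G]\ \ge\ \Phi_{\mathrm{end}}+\frac{C}{24n\up{x^*}},
\]
where we used Lemma~\ref{lem:sweep}(3), inequality~\eqref{eq:t} and $C\le\up{x^*}$. Since $C/(24n^2)=32n$, removing the conditioning gives
\[
\Pr[i\text{ receives an item of }T]\ge\E[\Phi_{\mathrm{end}}]+\E\Big[\frac{32n}{\up{x^*}}\cdot\one_F\Big].
\]
By~\eqref{eq:harm}, the right-hand side is at least $\Phi_0$.
\end{proof}

Lemmas~\ref{lem:honest} and~\ref{lem:secure}, together with the complexity bounds above, prove Theorem~\ref{th:main}.

\subsection{Exact Realization}

The shuffle does not depend on the sampler, so we can correct for it in advance.

\begin{proof}[Proof of Theorem~\ref{th:exact}]
There are finitely many profiles and the profile is public, so we may treat each one separately.

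(1) Let $\mu$ be the target distribution, and set $\epsilon:=\frac14\min_A\mu(A)$. By Lemma~\ref{lem:honest}, running \CW{} with a sampler for $\mu'$ yields the distribution $\mathcal L\mu'$, where $\mathcal L$ is a rational Markov operator that does not depend on $\mu'$. In the operator norm on $\ell_1(\A)$, we have $\|\mathcal L-I\|\le2\epsilon\le1/2$. Hence $\mathcal L$ is invertible, and $\mu':=\mathcal L^{-1}\mu$ satisfies
\[
\|\mu'-\mu\|_1\le\frac{2\epsilon}{1-2\epsilon}\le\min_A\mu(A).
\]
So $\mu'$ is nonnegative. It is also rational and has total mass $1$. Run \CW{} with a sampler for $\mu'$.

(2) Let $P$ be the target matrix. As $\eta\le\epsilon$, the matrix $P':=(P-\eta U)/(1-\eta)$ is rational and bistochastic. A Birkhoff--von Neumann decomposition gives a sampler for $P'$, and with this sampler \CW{} induces $(1-\eta)P'+\eta U=P$.
\end{proof}

\section{Impossibility Results}\label{sec:imp}

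\noindent\textbf{Padding.}
Our instances have four players and four items. For $n>4$, each player $k\ge5$ ranks $m_k$ first, and players $1$ to $4$ append $m_5,\dots,m_n$ to their lists. Every stable assignment then gives $m_k$ to $k$ for all $k\ge5$. Otherwise, we could give each such $k$ its item $m_k$ and pass the freed original items to those of the first four players who held an appended item, which would be a Pareto improvement.

\begin{lemma}[No Negative Correlation]\label{lem:cov}
Fix a profile, a protocol and a partition $\N=S\cup S'\cup B$. Let $f$ indicate that a given player of $S$ receives an item from a given one of its top sets, and let $g$ be such an indicator for a player of $S'$. Suppose that, with everyone else honest, silencing $S'$ from any fixed round on does not increase $\E[f]$, and silencing $S$ from any fixed round on does not increase $\E[g]$.

Suppose also that the protocol is maximin secure against Byzantine adversaries, or that $B=\emptyset$ and it is maximin secure against fail-stop adversaries. Then $\E[fg]\ge\E[f]\,\E[g]$ in the honest execution.
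\end{lemma}

\begin{proof}
Let the protocol have $r$ rounds. We regard all quantities as functions of the random tapes. Let $f_t$ be the value of $f$ when $S'$ is silent after round $t$, and let $g_t$ be the value of $g$ when $S$ is silent after round $t$. Thus $f_r=f$ and $g_r=g$.

An adversary controlling $S'\cup B$ can compute $g_t$ as soon as it sees the round-$t$ messages of $S$. Since it is rushing, for any $s\ge\max\{t-1,0\}$ and $z\in\{0,1\}$ it can silence $S'$ after round $s$ exactly when $g_t=z$. Maximin security gives
\[
\E[(f_s-f)\cdot\one\{g_t=z\}]\ge0\qquad(z=0,1).
\]
These two expectations add up to $\E[f_s]-\E[f]\le0$, so both vanish. In particular, $\E[f_tg_t]=\E[fg_t]=\E[f_{t-1}g_t]$ for $t\ge1$. The symmetric argument gives $\E[f_{t-1}g_t]=\E[f_{t-1}g]=\E[f_{t-1}g_{t-1}]$. Chaining these equalities yields $\E[fg]=\E[f_0g_0]$.

Let $\omega$ denote the tapes of $B$. Given $\omega$, the variable $f_0$ depends only on the tapes of $S$, and $g_0$ depends only on those of $S'$. So they are conditionally independent. A Byzantine adversary can run $B$ on any fixed $\omega$ while keeping $S'$ silent, and if $B=\emptyset$ this attack is fail-stop. Hence $\E[f_0\mid\omega]\ge\E[f]$ for every $\omega$, and likewise $\E[g_0\mid\omega]\ge\E[g]$. Therefore $\E[f_0g_0]\ge\E[f]\,\E[g]$.
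\end{proof}

\subsection{The Cost of Approaching \PS}

\begin{example}[{Instance from~\cite[Example~4.2]{CWXX23}}]\label{ex:ps}
Consider the profile
\[
\begin{array}{ll}
m_1\succ_1m_3\succ_1m_2\succ_1m_4,\qquad&m_2\succ_3m_3\succ_3m_1\succ_3m_4,\\
m_1\succ_2m_4\succ_2m_2\succ_2m_3,&m_2\succ_4m_4\succ_4m_1\succ_4m_3.
\end{array}
\]
With or without padding, \PS{} gives each of these four players each of its two best items with probability $1/2$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Use Example~\ref{ex:ps} with $S=\{1,2\}$ and $S'=\N\setminus S$. Let $f$ indicate that player~1 receives $m_1$, and let $g$ indicate that player~3 receives $m_2$. We record two observations.
\begin{compactenum}[(a)]
\item In the honest execution, $\Pr[f\ne1-g]\le4\epsilon$. Indeed, $f+g=1$ whenever each of the first four players receives one of its two best items.
\item If $S$ is honest, then $|\E[f]-\frac12|\le\epsilon$, because players 1 and 2 each receive $m_1$ with probability at least $\frac12-\epsilon$. Likewise, if $S'$ is honest, then $|\E[g]-\frac12|\le\epsilon$.
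\end{compactenum}

\smallskip\noindent\emph{Instability.}
Suppose the realized mechanism is stable. If player 3 or 4 held $m_1$, then one of its two best items would be held by player 1 or 2, and the two would profit from an exchange. So $m_1$ always goes to player 1 or 2. Symmetrically, $m_2$ always goes to player 3 or 4. Maximin security for players 2 and 4 now gives the hypothesis of Lemma~\ref{lem:cov} with $B=\emptyset$. Hence $4\epsilon\ge\E[fg]\ge(\frac12-\epsilon)^2$, which is false for $\epsilon\le1/20$.

\smallskip\noindent\emph{Rounds.}
Split each round into a move of $S$ followed by a move of $S'$. Let $\mathcal F_s$ be the honest transcript of the first $s$ moves, and let $X_s:=\E[f\mid\mathcal F_s]$, so that $X_{2r}=f$. A commitment appears in the transcript as a blank token, and an opening as an ordinary message. Each move is thus a function of the mover's tapes and the earlier transcript. It follows that the tapes of $S$ and $S'$ are independent given $\mathcal F_s$.

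The \emph{victim's statistic} at move $s$ is $f$ if $S'$ moves, and $1-g$ if $S$ moves. Let $D_s$ be its expectation, given $\mathcal F_{s-1}$, when the mover is silent from move $s$ on. In that case the statistic depends only on $\mathcal F_{s-1}$ and the tapes of the other side. So its expectation given $\mathcal F_s$ is also $D_s$.

Put $\theta:=480\epsilon$. Let $\tau$ be the first $s$ with $|X_s-D_s|>\theta$, or $\infty$ if there is none, and let $p:=\Pr[\tau<\infty]$. Split $\{\tau<\infty\}$ into four events according to the mover at time $\tau$ and the sign of $X_\tau-D_\tau$. Let $F$ be one of these events, and let $h$ be the corresponding victim's statistic. The mover knows $\mathcal F_s$ before it sends move $s$, so it can fall silent at time $\tau$ exactly on $F$. This attack changes $\E[h]$ by $\E[(D_\tau-h)\one_F]$, which has absolute value at most $2\epsilon$ by~(b). By~(a), and since $\E[f\one_F]=\E[X_\tau\one_F]$,
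\[
\theta\Pr[F]\le\big|\E[(D_\tau-X_\tau)\one_F]\big|\le6\epsilon.
\]
Hence $p\le24\epsilon/\theta=1/20$.

Both $D_s$ and the event $\{\tau\ge s\}$ are determined by $\mathcal F_{s-1}$. Since a conditional mean minimizes the mean squared error,
\[
\E[(X_s-X_{s-1})^2\,\one\{\tau\ge s\}]\le\E[(X_s-D_s)^2\,\one\{\tau\ge s\}]\le\theta^2+\Pr[\tau=s].
\]
The increments after $\tau$ contribute $\E[(f-X_\tau)^2\,\one\{\tau<\infty\}]\le p$ to the variance of $f$. Therefore
\[
\tfrac14-\epsilon^2\le\operatorname{Var}(f)\le2r\theta^2+2p.
\]
This gives $2r\theta^2\ge1/8$, that is, $r\ge(4\theta)^{-2}=(1920\epsilon)^{-2}$.
\end{proof}

\subsection{Stability and Truthfulness against Byzantine Adversaries}

\begin{example}[Two Players Affected by One Contest]\label{ex:byz}
Let $\sigma$ be the profile
\[
\begin{array}{ll}
m_1\succ_1m_2\succ_1m_4\succ_1m_3,\qquad&m_2\succ_3m_4\succ_3m_1\succ_3m_3,\\
m_1\succ_2m_3\succ_2m_4\succ_2m_2,&m_3\succ_4m_4\succ_4m_1\succ_4m_2.
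\end{array}
\]
It is invariant under simultaneously exchanging $1\leftrightarrow2$, $3\leftrightarrow4$ and $m_2\leftrightarrow m_3$. Among the four items, $m_2$ is last for players 2 and 4 and first for player 3. So a stable assignment gives $m_2$ to player 1 or 3, and symmetrically it gives $m_3$ to player 2 or 4. If player 3 held $m_1$, then player 1 would hold $m_2$, and they would profit from an exchange. The same applies to player 4. So a stable assignment gives $m_1$ to player 1 or 2.
\end{example}

\begin{lemma}[Both Players Can Lose]\label{lem:56}
Every stable and truthful mechanism with weak equal treatment satisfies $P^\sigma(3,m_2)\le5/6$ and $P^\sigma(4,m_3)\le5/6$ in Example~\ref{ex:byz}.
\end{lemma}

\begin{proof}
Obtain $\sigma'$ from $\sigma$ by giving player 3 the order of player 1. Obtain $\sigma''$ from $\sigma'$ by giving player 2 that order as well.

At $\sigma''$, stability gives $m_3$ to player 4, so equal treatment gives $P^{\sigma''}(2,m_1)=1/3$. Truthfulness for player 2 at $\sigma'$ implies $P^{\sigma'}(2,m_1)\ge1/3$. Thus, at $\sigma'$, players 1 and 3 together hold at most $5/3$ units of $\{m_1,m_2\}$. By equal treatment, $P^{\sigma'}(3,\{m_1,m_2\})\le5/6$. This set is a top set of player 3 at $\sigma'$, so truthfulness gives $P^\sigma(3,\{m_1,m_2\})\le5/6$. The argument for player 4 is symmetric.
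\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rp}(2)]
Suppose there is such a protocol. In Example~\ref{ex:byz}, let $f$ indicate that player 3 receives $m_2$, and let $g$ indicate that player 4 receives $m_3$. Take $S=\{3\}$, $S'=\{4\}$ and $B=\N\setminus\{3,4\}$.

Consider the three events ``3 receives $m_2$'', ``1 receives $m_1$ or $m_2$'' and ``2 receives $m_1$''. At most two of them hold in any assignment, and exactly two hold in a stable one. By maximin security, silencing player 4 cannot make the second or third event less likely. So it cannot increase $\E[f]$. Symmetrically, silencing player 3 cannot increase $\E[g]$. Lemma~\ref{lem:cov} gives $\operatorname{Cov}(f,g)\ge0$.

On the other hand, no stable assignment has $f=g=0$, since players 1 and 2 would then hold $m_2$ and $m_3$, and neither could hold $m_1$. By Lemma~\ref{lem:56},
\[
\operatorname{Cov}(f,g)=\operatorname{Cov}(1-f,1-g)=-(1-\E[f])(1-\E[g])\le-\tfrac1{36},
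\]
which is a contradiction.
\end{proof}

\section{Realizing Random Priority against Fail-Stop Adversaries}\label{sec:rp}

\noindent\textbf{Protocol Intuition.}
The proof above needs the adversary to choose the tapes of players 1 and 2. A fail-stop adversary cannot do this. So each player can simply roll its own priority, and the only possible deviation is to give that priority up. To obtain an exactly uniform order from finite tapes, we use permutation-fair dice. Their existence is known (see~\cite{FGHP23}), and we include a short construction for completeness.

Let $z_1$ be the word $1\,2\cdots n$. Let $z_{k+1}$ be the concatenation, in a fixed order, of the $n!$ words obtained from $z_k$ by permuting the alphabet $[n]$.

\begin{lemma}[Fair Dice]\label{lem:dice}
For $\ell\le k\le n$, all sequences of $\ell$ distinct letters occur equally often as subsequences of $z_k$.
\end{lemma}

\begin{proof}
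The case $k=1$ is clear. Consider a sequence of length $\ell\le k+1$ in $z_{k+1}$. An occurrence that meets several of the $n!$ blocks splits into pieces of length at most $k$. By induction, the number of such occurrences does not depend on the letters. The number of occurrences inside a single block is a sum over all permutations of the alphabet, so it does not depend on the letters either.
\end{proof}

\noindent\textbf{The Protocol.}
Each player $i$ broadcasts a uniformly random occurrence of the letter $i$ in $z_n$. The players who did so are ordered by these positions, and each in turn receives its best remaining item. Silent players receive the leftover items by a fixed rule. An occurrence is specified by the $n-1$ permutations that name its nested blocks, so occurrences can be sampled and compared in polynomial time.

\begin{proof}[Proof of Theorem~\ref{th:rp}(1)]
By Lemma~\ref{lem:dice} with $\ell=k=n$, the honest order is uniform. So the protocol realizes \RP.

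Fix all the tapes. A fail-stop adversary can only delete some players from the order. Go through the original order, and let $R$ and $R'$ be the sets of remaining items in the honest and the attacked executions. We claim that $R\subseteq R'$ throughout. A deleted player removes an item from $R$ only. Any other player takes its best item of $R'$, and if that item lies in $R$, then it is also the item that the player takes from $R$. This proves the claim. Hence, for every choice of tapes, each honest player receives an item at least as good as in the honest execution.
\end{proof}

\begin{remark}
Each of the three conditions in Theorem~\ref{th:rp}(2) is needed. Without stability, apply Theorem~\ref{th:main} to \RP. Without equal treatment, let the players choose in a fixed order. Without truthfulness, let them choose in a fixed order, and then use Theorem~\ref{th:exact} to permute the items uniformly within each class of players with identical preferences.
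\end{remark}

\section{Conclusion}\label{sec:conc}

With ideal commitments, every assignment mechanism is arbitrarily close to one that has a perfectly maximin secure protocol against $n-1$ Byzantine players. A small chance of misallocation gives each player something that the others value, and this can take the place of a monetary deposit. For each fixed $n\ge4$, coming within $\epsilon$ of \PS{} in this model takes $\Theta(1/\epsilon^2)$ rounds. The following questions remain open.
\begin{compactitem}
\item What is the optimal dependence of the number of rounds on $n$?
\item Against computationally bounded adversaries, and with negligible security error, can stronger primitives reduce the rate to $O(1/\epsilon)$?
\item Which distributions without full support can be realized exactly?
\end{compactitem}

\end{document}
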